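# A Finite-Sample Chi-Square Tail Bound With Optimal Constant for Change Detection Based on Density Difference Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stationary conditions, the least squares density difference (LSDD) statistic approaches a combination of $\chi^2$ variables as the two data windows grow. We prove a $\chi^2$ bound for finite windows. After an explicit normalization by the diameter of the features, the tail of the statistic is at most $c_*=1/\Pr(\chi_1^2>2)=6.357\ldots$ times the tail of a single $\chi_1^2$ variable, at every threshold. For exchangeable data with at least 30 samples in total, the bound holds conditionally on the pooled sample, on which the whole kernel model may be tuned. For independent data and a kernel scale fixed in advance, it holds for all window sizes and also controls the estimation error after a change. No smaller constant, and no tail below that of $\chi_1^2$, is valid for all data distributions, kernel centers, and window sizes. The results follow from a Gaussian tail comparison for bounded vectors in a Hilbert space, drawn either independently or without replacement.**

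***Index Terms*—Change detection, false positive rate, least squares density difference (LSDD), normal domination, sampling without replacement.**

## I. Introduction

A change detection test that monitors a datastream is evaluated many times, and its false positive (FP) rate at each step must therefore be small. The threshold then lies far in the tail of the statistic, where limit theorems and resampling give little information.

The LSDD statistic $\hat D_\lambda^2$ [2] compares a reference window of $n$ samples with a test window of $m$ samples without estimating their probability density functions (pdfs) separately. It is used for change detection in [1], [3], and [4]. Bu, Zhao, and Alippi [1, Th. 1] describe its stationary distribution, for $k$ given kernel centers, as a combination of $k(k+1)$ dependent noncentral $\chi^2$ variables. Their argument rests on the central limit theorem, so the description is asymptotic, and its parameters depend on the unknown pdf. Their finite-sample bound [1, Th. 2] controls $\hat D_\lambda^2$ on the scale $k^2\lambda^{-1}(1/n+1/m)^{1/2}$, where $\lambda$ is the regularizer. The stationary mean, however, is proportional to $1/n+1/m$.

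More is known for general quadratic statistics, such as the maximum mean discrepancy (MMD) [5]. Optimal rates of convergence to weighted $\chi^2$ limits are given in [6] and [7]. These errors are additive and depend on the data distribution, so they do not certify small FP rates.

Distribution-free guarantees treat the statistic as $\|S\|^2$, where $S$ is a centered sum of independent vectors whose supports have diameters $\ell_i$. Put $v=\frac14\sum\ell_i^2$. The bounded differences method [8], used in [5] and [9], bounds $\Pr(\|S\|^2>uv)$ by $\exp(-(\sqrt u-\sqrt2)^2/2)$ for $u\ge2$. The closest result to ours is that of Pinelis [10, Th. 4.2]. Combined with $E\|S\|\le\sqrt{2v}$, it gives

$$\Pr(\|S\|^2>uv)\le5.70\,\Pr(\zeta>\sqrt u-\sqrt2),\qquad\zeta\sim N(0,1).\tag{1}$$

The shift by $\sqrt2$ costs a factor of order $e^{\sqrt{2u}}$. The martingale inequality of [11] has no shift, but with diameters as the only input it gives $2e^{-u/8}$. Variance-dependent bounds [12] use additional information and are not comparable with ours.

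For scalar sums, Gaussian tail domination without a shift is proved in [10, Cor. 2.2], with the constant $5.70$. The best constant for sums of random signs is found in [18]. A diameter condition for complex variables is studied in [19]. For sampling without replacement, exponential bounds are available for scalars [13], [14], kernel embeddings [15], and permutation tests [16], [17]. We know of no published bound of the true Gaussian order for vectors under a diameter condition alone, in either sampling scheme.

This paper makes the following contributions.

1) For exchangeable data and $n+m\ge30$, the conditional tail of the normalized statistic, given the pooled sample, is at most $c_*$ times the $\chi_1^2$ tail. The kernel model may depend on the pooled sample.
2) For independent data and a fixed kernel scale, the same bound holds for the estimation error, under both hypotheses and for all $n,m$.
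3) The constant $c_*$ and the order of the tail are both optimal among bounds valid for all pdfs, centers, and window sizes.

Section II recalls the LSDD method and Section III states the results. Section IV applies them to the incremental test, and Section V compares thresholds. Proofs are in the appendices.

## II. The LSDD Statistic

Let $Z_p=\{x_{p,1},\ldots,x_{p,n}\}$ and $Z_q=\{x_{q,1},\ldots,x_{q,m}\}$ be the windows, with samples in $\mathbb R^d$, and let $N=n+m$. The *kernel model* consists of centers $c_1,\ldots,c_k$, a scale $\sigma>0$, and a regularizer $\lambda>0$. Define

$$\varphi_i(x)=e^{-\|x-c_i\|^2/(2\sigma^2)},\qquad H_{ij}=(\pi\sigma^2)^{d/2}e^{-\|c_i-c_j\|^2/(4\sigma^2)},$$

$$H_\lambda^{-1}=2(H+\lambda I)^{-1}-(H+\lambda I)^{-1}H(H+\lambda I)^{-1}.$$

An eigenvalue $r\ge0$ of $H$ gives the eigenvalue $(r+2\lambda)/(r+\lambda)^2>0$ of $H_\lambda^{-1}$. With the feature map $\psi=H_\lambda^{-1/2}\varphi$, the statistic of [1] is

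$$\hat D_\lambda^2=\Big\|\frac1n\sum_{l=1}^n\psi(x_{p,l})-\frac1m\sum_{l=1}^m\psi(x_{q,l})\Big\|^2.\tag{2}$$

When the windows have pdfs $p$ and $q$, its population counterpart is $D_\lambda^2=\|\int\psi\,(p-q)\,dx\|^2$.

We use three measures of the spread of the features:

- $\hat\Delta$ is the diameter of $\psi(Z_p\cup Z_q)$;
- $\Delta$ is the diameter of $\psi(\mathbb R^d)$;
- $\Lambda$ is the largest eigenvalue of $H_\lambda^{-1}G$, where $G_{ij}=\varphi_i(c_j)$.

Appendix D shows that $\hat\Delta^2\le\Delta^2\le2\Lambda$. Throughout,

$$\bar F(u)=\Pr(\chi_1^2>u),\qquad c_*=1/\bar F(2)=6.357\ldots$$

## III. Finite-Sample Results About LSDD

### A. Stationary Distribution of $\hat D_\lambda^2$

*Theorem 1:* Suppose that the $N\ge30$ samples are exchangeable. Let the kernel model be any function of the unordered pooled sample $\mathcal Z$ and, possibly, of independent randomization. Put

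$$\hat v=\frac{\hat\Delta^2}4\Big(\frac1n+\frac1m\Big)\Big(1+\frac1{\max(n,m)}\Big).$$

Then, for every $u\ge0$, almost surely,

$$\Pr\big(\hat D_\lambda^2>u\hat v\mid\mathcal Z\big)\le c_*\bar F(u).\tag{3}$$

The proof is given in Appendix D. An equivalent statement is that $\hat D_\lambda^2$ is conditionally stochastically smaller than $\hat v$ times a $\chi_1^2$ variable conditioned to exceed 2.

For an FP rate $\mu\in(0,1)$, define $u_\mu$ by

$$c_*\bar F(u_\mu)=\mu.\tag{4}$$

The threshold $u_\mu\hat v$ has FP rate at most $\mu$. It is a closed-form upper bound on the critical value of the permutation test. The centers may be sampled from the pooled data, and $\sigma$ may be their median distance.

### B. Role of the Window Sizes

*Theorem 2:* Let $n,m\ge1$, and let the samples be independent, with pdf $p$ in $Z_p$ and pdf $q$ in $Z_q$. Consider either of the following cases.

- (a) The kernel model is fixed independently of the windows, and $v=\frac{\Delta^2}4(\frac1n+\frac1m)$.
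- (b) Only $\sigma$ is so fixed, the centers and $\lambda$ are arbitrary functions of the data, and $v=\frac\Lambda2(\frac1n+\frac1m)$.

Then the following hold.

1) For every $u\ge0$,
$$\Pr\big((\hat D_\lambda-D_\lambda)^2>uv\big)\le c_*\bar F(u).\tag{5}$$
In particular, when $p=q$, the threshold $T_\mu=u_\mu v$ has FP rate at most $\mu$.
2) Enlarge the windows with further independent samples from $p$ and $q$, along any deterministic nondecreasing sequence of sizes, keeping the model and $v$ unchanged. The probability that the event in (5) ever occurs is at most $c_*\bar F(u)$.
3) In case (a), if $D_\lambda^2>T_\mu$, the false negative (FN) rate satisfies
$$\Pr(\hat D_\lambda^2\le T_\mu)\le c_*\bar F\big((D_\lambda/\sqrt v-\sqrt{u_\mu})^2\big).\tag{6}$$

The proof is given in Appendix D. When $p=q$, (5) controls $\hat D_\lambda^2$ on the scale $1/n+1/m$ of its mean. The effect of $m$ on the FN rate is left open in [1]. The guarantee (6) improves with both $n$ and $m$, although we do not claim that the exact FN rate is monotone.

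### C. Optimality of the Bounds

*Theorem 3:* Fix $d$, $\sigma$, and $\lambda$, and consider only nonrandom centers and independent samples with $p=q$.

1) For each pair $n,m$, the constant $c_*$ in (5) cannot be lowered, in either case (a) or case (b). In (3), no smaller constant is valid for all window sizes.
2) For each $u>0$, neither right-hand side in (3) and (5) can be replaced by a number below $\bar F(u)$ that is valid for all window sizes.

The proof is given in Appendix D. The worst-case FP rate at the normalized threshold $u$ thus lies between $\bar F(u)$ and $c_*\bar F(u)$.

### D. The Underlying Inequality

Say that a random vector $z$ has *diameter at most $\ell$* if $\|z-z'\|\le\ell$ almost surely, where $z'$ is an independent copy. Consider two sampling schemes in a real separable Hilbert space.

- **(I)** $S=\sum_i(X_i-EX_i)$ is a finite sum, where the $X_i$ are independent with diameters at most $\ell_i>0$. Put $v=\frac14\sum_i\ell_i^2$.
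- **(P)** The vectors $y_1,\ldots,y_N$, with $N=n+m\ge30$ and $1\le n\le m$, have sum zero and mutual distances at most $\ell>0$. The vector $S$ is the sum of $n$ of them, drawn uniformly without replacement. Put $v=\frac{\ell^2}4\cdot\frac{n(m+1)}N$.

The factor $n(m+1)/N$ is that of Serfling [13].

*Theorem 4:* In both schemes, $R=\|S\|/\sqrt v$ satisfies

$$E(R-a)_+^6\le E(|\zeta|-a)_+^6\qquad(a\ge0),\tag{7}$$

$$\Pr(R\ge t)\le c_*\Pr(|\zeta|\ge t)\qquad(t\ge0).\tag{8}$$

The proof occupies Appendices A–C. Appendix A gives a Stein-type inequality for the resampling of one summand. Using such resampling to obtain concentration follows Chatterjee [20]. Appendix B bounds the fourth and sixth moments. Appendix C combines the two through a maximum principle, and passes from (7) to (8) by the log-concavity argument of Pinelis [10, Th. 1.2].

Integrating (7) against $a^{r-7}da$ gives $ER^r\le E|\zeta|^r$ for all $r>6$, and $a=0$ gives the case $r=6$. Theorem 4 also applies to the biased MMD statistic of [5]. For a kernel with values in $[0,1]$ and two independent samples from the same distribution, it yields

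$$\Pr\Big(\frac{nm}{n+m}\,\mathrm{MMD}^2>x\Big)\le\frac{\operatorname{erfc}\sqrt x}{\operatorname{erfc}1}.$$

## IV. An Incremental Test With a Guaranteed FP Rate

The incremental test of [1] draws its centers from the training set and then uses that set as $Z_p$. Case (b) of Theorem 2 allows this, provided that $\sigma$ is fixed in advance or computed from held-out data.

**Algorithm 1**

1. Take $\sigma$, the training set $Z_p$, the size $m$, and the rate $\mu$ as input.
2. Choose the centers and $\lambda$, and compute $H_\lambda^{-1}$ and $\Lambda$.
3. Set $T_\mu=\frac12u_\mu\Lambda(1/n+1/m)$.
4. At each new sample, slide $Z_q$ and update (2) incrementally, as in [1].
5. Report a change when $\hat D_\lambda^2>T_\mu$.

Suppose that the training set and the stream are independent and identically distributed. Each step then has FP rate at most $\mu$, and the probability of a false alarm within $L$ steps is at most $L\mu$. No bootstrap is needed, and new window sizes only require step 3 to be repeated.

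## V. Comparison of Thresholds

Table I lists the normalized thresholds that guarantee the FP rate $\mu$ in scheme (I). The entries are evaluations of formulas and involve no simulation.

**TABLE I. Normalized Thresholds**

| Bound | $\mu=5\%$ | $\mu=1\%$ | $\mu=0.1\%$ |
|---|---|---|---|
| Martingale bound [11] | 29.5 | 42.4 | 60.8 |
| Bounded differences [8] | 14.9 | 19.8 | 26.3 |
| Normal domination (1) | 14.4 | 18.8 | 24.9 |
| **This paper, (4)** | **7.1** | **10.0** | **14.3** |
| Lower limit from Theorem 3 | 3.8 | 6.6 | 10.8 |

At these rates the threshold is 42%–51% below that given by (1). All of these are worst-case guarantees. For a particular pdf, a resampling threshold can be considerably lower.

## VI. Conclusion

The tail of the normalized LSDD statistic is bounded by $c_*$ times the $\chi_1^2$ tail for finite windows, and this constant is optimal. The bound holds conditionally for exchangeable data with $n+m\ge30$, and for all window sizes when the data are independent and the kernel scale is fixed. The restriction $n+m\ge30$ and the factor $1+1/\max(n,m)$ in Theorem 1 come from the proof, and we do not claim that they are necessary.

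## Appendix A
## An Inequality for One Summand

A prime denotes an independent copy. For a bounded centered scalar $\gamma$ and a bounded centered vector $y$, possibly dependent, expansion gives

$$E(\gamma-\gamma')^2\|y-y'\|^2=2E\gamma^2\|y\|^2+2E\gamma^2\,E\|y\|^2+4\|E\gamma y\|^2.\tag{9}$$

Hence, with or without centering,

$$E(\gamma-\gamma')^2\|y-y'\|^2\ge\tfrac12E(\gamma-\gamma')^2\,E\|y-y'\|^2.\tag{10}$$

For a random vector $z$, write

$$\rho=\|z\|,\qquad\delta=|\rho-\rho'|,\qquad\tau^2=\|z-z'\|^2-\delta^2=2(\rho\rho'-\langle z,z'\rangle).$$

*Lemma 1:* If $z\ne0$ almost surely and $z$ has diameter at most 1, then

$$E(5\delta^2+\tau^2)\le\tfrac52+\tfrac43E\,\delta^2(1-\rho\rho')_+.$$

*Proof:* Put $s=\operatorname{Var}\rho$, $\epsilon=1-4s$, and $T=E\tau^2$. Since $E\delta^2=2s$, the claim is

$$T\le\tfrac52\epsilon+\tfrac43E\,\delta^2(1-\rho\rho')_+.$$

From $\tau^2\le1-\delta^2$ we have $T\le(1+\epsilon)/2$, which settles the case $\epsilon\ge1/4$.

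Assume now that $s>3/16$, and put $P=E[\rho\rho'\delta^2]/(2s)>0$. Jensen's inequality gives

$$\tfrac43E\,\delta^2(1-\rho\rho')_+\ge\tfrac83s(1-P)_+\ge\tfrac12(1-P)_+.$$

It therefore suffices to prove

$$T\le\tfrac52\epsilon+\tfrac12(1-P)_+.\tag{11}$$

Let $\bar\rho=E\rho$, $\xi=\rho-\bar\rho$, and $\eta=E\xi^3/s$. Expansion gives $P=\bar\rho^2+\eta\bar\rho-s$. The Cauchy–Schwarz inequality applied to $E\xi(\xi^2-s)$ gives $E\xi^4\ge s^2+s\eta^2$. Thus

$$0\le E\delta^2\tau^2\le E\delta^2-E\delta^4=2s-2E\xi^4-6s^2\le2s(\epsilon-\eta^2).$$

In particular, $\epsilon\ge0$.

Apply (10) with $\gamma=\rho$ and $y=z/\rho$, under the law of $z$ reweighted by $\rho/\bar\rho$. Since $\tau^2=\rho\rho'\|y-y'\|^2$, this gives $E\delta^2\tau^2\ge sPT/\bar\rho^2$. Consequently,

$$PT\le2(\epsilon-\eta^2)\bar\rho^2=2\epsilon(P+\tfrac14)-2(\eta\bar\rho+\tfrac\epsilon2)^2,$$

and so

$$T\le\frac52\epsilon+\frac\epsilon P\cdot\frac{1-P}2.$$

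This proves (11) when $P\ge1$, and also when $\epsilon\le P<1$. If $P<\epsilon$, then $T\le(1+\epsilon)/2\le\epsilon+(1-P)/2$, which again gives (11). ∎

*Lemma 2:* Let $z$ have diameter at most $\ell$, and let $a\ge0$. Put $W=(\|z\|-a)_+$ and $V(z)=W^5z/\|z\|$, with $V(0)=0$. Then

$$E\langle z-Ez,V(z)\rangle\le\tfrac54\ell^2EW^4.$$

*Proof:* By scaling, take $\ell=1$. We must show that $E\Gamma\le0$, where

$$\Gamma=\langle z-z',V(z)-V(z')\rangle-\tfrac54(W^4+W'^4).$$

Write $V(z)=bz$, with $0\le b\le W^4$. The inner product above equals $(\rho-\rho')(W^5-W'^5)+\frac12(b+b')\tau^2$. Therefore

$$\Gamma\le\delta|W^5-W'^5|+(\tfrac12\tau^2-\tfrac54)(W^4+W'^4).\tag{12}$$

If $W'=0$, then $W\le\delta$, and (12) gives $\Gamma\le W^4(\delta^2+\frac12\tau^2-\frac54)\le0$. The case $W=0$ is symmetric.

If $w=WW'>0$, then $|W-W'|=\delta$, and

$$W^4+W'^4=2w^2+4w\delta^2+\delta^4,\qquad|W^5-W'^5|=\delta(5w^2+5w\delta^2+\delta^4).$$

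Substitute these in (12), and use $\tau^2\le1-\delta^2$ in the terms without the factor $w^2$. We obtain

$$\Gamma\le w^2(5\delta^2+\tau^2-\tfrac52)-\delta^2\big[3w(1-\delta^2)+\tfrac14\delta^2(3-2\delta^2)\big].$$

The bracket is at least $\min(3w,\frac14)$. This is at least $\frac43w^2(1-w)_+$, because $w^2(1-w)\le4/27$. Since $w\le\rho\rho'$, we conclude that in all cases

$$\Gamma\le W^2W'^2\big[5\delta^2+\tau^2-\tfrac52-\tfrac43\delta^2(1-\rho\rho')_+\big].$$

If $EW^2=0$, there is nothing to prove. Otherwise, apply Lemma 1 to the law of $z$ reweighted by $W^2/EW^2$. ∎

## Appendix B
## Fourth and Sixth Moments

Orthogonal projections do not increase diameters. By monotone convergence, we may therefore work in finite dimension. Let $g$ be a standard Gaussian vector, so that

$$\|x\|^4=\tfrac13E_g\langle x,g\rangle^4,\qquad\|x\|^6=\tfrac1{15}E_g\langle x,g\rangle^6.\tag{13}$$

### Moments of the Summands

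*Lemma 3:* Let $Y_1,Y_2,Y_3$ be centered, with diameters at most 2. Put $M_{i,r}(g)=E_{Y_i}\langle Y_i,g\rangle^r$. Then

$$\begin{aligned}
A_4&:=\tfrac13E_gM_{1,4}\le4,&A_{22}&:=E_gM_{1,2}M_{2,2}\le4,\\
A_6&:=\tfrac1{15}E_gM_{1,6}\le9.5,&A_{42}&:=E_gM_{1,4}M_{2,2}\le33,\\
A_{33}&:=\tfrac23E_gM_{1,3}M_{2,3}\le10.5,\quad&A_{222}&:=E_gM_{1,2}M_{2,2}M_{3,2}\le15.
\end{aligned}$$

*Proof:* By Hölder's inequality, we may assume identical laws when bounding $A_{22}$, $A_{33}$, and $A_{222}$.

Let $Y$ be one of the vectors, with covariance $\Sigma$. Put $t=\operatorname{tr}\Sigma$, $t_j=\operatorname{tr}\Sigma^j$, and $Q=E\|Y\|^2YY^T$. Let $\omega$ be the largest eigenvalue of $\Sigma$. Using (9) with $y=Y$, $\gamma=\langle Y,x\rangle$, and $\|Y-Y'\|^2\le4$, we get

$$0\preceq Q\preceq(4-t)\Sigma-2\Sigma^2.\tag{14}$$

Taking traces gives $E\|Y\|^4+t^2+2t_2\le4t$. Since $E\|Y\|^4\ge t^2$, it follows that

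$$t\le2,\qquad t_2\le t(2-t)\le1,\qquad\operatorname{Var}\|Y\|^2\le2-2\omega^2.\tag{15}$$

*Bounds on $A_4$, $A_{22}$, and $A_6$.* The same trace inequality shows that both $A_4=E\|Y\|^4$ and $A_{22}=t^2+2t_2$ are at most $t(4-t)\le4$. Averaging $\|Y-Y'\|^2\le4$ over $Y'$ gives $\|Y\|^2\le4-t$. Hence $A_6\le t(4-t)^2\le256/27<9.5$.

*Bounds on $A_{42}$ and $A_{33}$.* By (14), every eigenvalue $x$ of $\Sigma$ lies in $[0,(4-t)/2]$. On this interval, $x(4-t-2x)^2\le2(4-t)^3/27$. So (14) yields

$$\operatorname{tr}Q^2\le2t(4-t)^3/27\le2.$$

Let $Q$ refer to $Y_1$, and let $\Sigma$ and $t$ refer to $Y_2$. Gaussian integration gives

$$A_{42}=3t\operatorname{tr}Q+12\operatorname{tr}(Q\Sigma)\le12t+12\sqrt{2t(2-t)}\le12(1+\sqrt3)<33.$$

For a single law, it gives

$$A_{33}=6\big\|E\|Y\|^2Y\big\|^2+4E\langle Y,Y'\rangle^3.$$

By the Cauchy–Schwarz inequality and (15), the squared norm is at most $\omega(2-2\omega^2)<0.77$. Also,

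$$E\langle Y,Y'\rangle^3\le E\|Y\|^2\langle Y,Y'\rangle^2=\operatorname{tr}(Q\Sigma)\le\sqrt2.$$

Thus $A_{33}<10.5$.

*An eigenvalue bound.* We next show that

$$t+2\omega\le3.\tag{16}$$

Assume $\omega>0$. Let $f=\langle Y,x\rangle/\sqrt\omega$, where $x$ is a unit eigenvector for $\omega$, and let $K=1-\|Y-Y'\|^2/4\in[0,1]$. Then $EK=1-t/2$ and $EKff'=\omega/2$, so

$$\omega+t/2-1=EK(2ff'-1)\le E(2ff'-1)_+.$$

Put $b_\pm=Ef_\pm^2$, so that $b_++b_-=1$, and choose the sign of $f$ so that $b_+\ge b_-$. The number $\nu=Ef_+=Ef_-$ satisfies $\nu^2/b_++\nu^2/b_-\le1$ by the Cauchy–Schwarz inequality. Hence $\nu^2\le b_+b_-$.

For $y\ge0$ and $\theta\in[0,1]$, we have $(2y-1)_+\le\theta^2y^2+2(1-\theta)y$. Apply this to $f_+f'_+$ with $\theta=b_-/b_+$, and to $f_-f'_-$ with $\theta=1$. Then

$$E(2ff'-1)_+\le b_-^2+2(b_+-b_-)b_-+b_-^2=2b_+b_-\le\tfrac12,$$

which proves (16).

*Bound on $A_{222}$.* We have $A_{222}=t^3+6tt_2+8t_3$, which is at most 15 when $t\le1$. Suppose that $t>1$. If $\omega\le t/2$, then $t_3\le tt_2/2$, and (15) gives

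$$A_{222}\le20t^2-9t^3\le32000/2187<15.$$

If $\omega>t/2$, we use that all other eigenvalues are at most $t-\omega$. Hence $t_3\le\omega^3+(t-\omega)(t_2-\omega^2)$, and

$$A_{222}\le t^3+6t^2(2-t)+8\big[\omega^2(2\omega-t)+(t-\omega)t(2-t)\big].$$

By (16), $\omega$ lies in $[t/2,(3-t)/2]$, where the right-hand side is convex in $\omega$. At the left endpoint it equals $20t^2-9t^3<15$. At the right endpoint it equals

$$15-(t-1)(21t^2-57t+39).$$

This is at most 15, because the quadratic has discriminant $-27$. ∎

### Moments of the Sum

*Lemma 4:* In both schemes, $ER^4\le4$ and $ER^6\le15$.

*Proof for scheme (I):* Write $S=\sum\alpha_iY_i$, where $\alpha_i=\ell_i/2$ and the $Y_i$ are centered with diameters at most 2. Expand the moments of $\langle S,g\rangle$, and use (13) and Lemma 3. With sums over ordered tuples of distinct indices,

$$E\|S\|^4\le4\sum\alpha_i^4+4\sum\alpha_i^2\alpha_j^2=4v^2,$$

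$$E\|S\|^6\le9.5\sum\alpha_i^6+33\sum\alpha_i^4\alpha_j^2+10.5\sum\alpha_i^3\alpha_j^3+15\sum\alpha_i^2\alpha_j^2\alpha_l^2.$$

Since $\sum\alpha_i^3\alpha_j^3\le\sum\alpha_i^4\alpha_j^2$ and $33+10.5<45$, the last expression is at most $15(\sum\alpha_i^2)^3=15v^3$.

*Proof for scheme (P):* Scale so that $\ell=2$, and apply Lemma 3 to the uniform law on $y_1,\ldots,y_N$. Define

$$s_j=\frac{N(n-j)(m-j)}{(N-2j)(N-2j-1)}\quad(j=0,1,2),\qquad s=s_0,\qquad\beta=1-\frac{4s_2}N.$$

Since $s=nm/(N-1)\le v$, it suffices to prove the bounds $4s^2$ and $15s^3$. For $n=1$ they follow directly from Lemma 3, so assume $n\ge2$.

We first compute the moments. Suppose that each index is instead selected independently with probability $\theta$, and put $b=\theta(1-\theta)$. Then $\langle S,g\rangle$ has mean zero, and its cumulant of order $j\ge2$ is $N\kappa_jM_{1,j}(g)$, where

$$\kappa_2=b,\quad\kappa_3^2=b^2(1-4b),\quad\kappa_4=b(1-6b),\quad\kappa_6=b(1-30b+120b^2).$$

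Its moments of order at most six are polynomials in $\theta$. The moments without replacement are obtained by replacing each $\theta^j$ with the probability that $j$ given indices are selected. This linear map sends $b^j$ to the probability that $j$ given indices are selected and $j$ others are not, which is $s_0\cdots s_{j-1}/N^j$. The moment–cumulant formulas and (13) therefore give

$$E\|S\|^4=s\big[(1-6s_1/N)A_4+s_1A_{22}\big],\tag{17}$$

$$E\|S\|^6=s\Big[A_6+s_1\beta\Big(A_{42}+A_{33}-\frac{30A_6}N\Big)+s_1s_2\Big(A_{222}-\frac{2A_{42}}N\Big)\Big].\tag{18}$$

For a single law, Hölder's inequality gives $3A_4\ge A_{22}$ and $15A_6\ge A_{42}\ge A_{222}$, and clearly $A_{33}\ge0$. Put

$$r=s-1=\frac{(n-1)(m-1)}{N-1},\qquad w=s_1\Big(1-\frac2N\Big)=\frac{N-1}{N-3}\,r.$$

From $(n-1)(m-1)\le(N-2)^2/4$ and $N\ge30$, we get

$$w\le r+\frac{(N-2)^2}{2(N-1)(N-3)}\le s-0.49.\tag{19}$$

*Fourth moment.* If $6s_1\le N$, the bracket in (17) is at most

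$$4\Big[1+\frac{(N-1)(N-6)}{(N-2)(N-3)}\,r\Big]\le4s.$$

If $6s_1>N$, use $A_4\ge A_{22}/3$. The bracket is then at most $A_{22}(\frac13+w)\le4s$, by (19).

*Sixth moment when $\beta\ge0$.* The first parenthesis in (18) is at most $33(1-2/N)+10.5\le45(1-2/N)$. The second is at most $15(1-2/N)$. So the bracket is at most $9.5+15w(s_2+3\beta)$.

Substituting $(n-2)(m-2)=(N-1)r-(N-3)$ gives

$$w(s_2+3\beta)=s^2-1+\frac{(10N^2-58N+96)\,r-(2N^2+22N-48)\,r^2}{(N-3)(N-4)(N-5)}.$$

The first polynomial in the numerator is at most $10(N-2)(N-3)$, and the second is at least $2(N-2)(N+13)$. Maximizing over $r$ bounds the fraction by

$$\frac{25(N-2)(N-3)}{2(N+13)(N-4)(N-5)}.$$

This decreases in $N$ and is below $0.34$ at $N=30$. The bracket is thus at most $9.5+15(s^2-0.66)<15s^2$.

*Sixth moment when $\beta<0$.* We have $-\beta\le1/(N-5)\le1/25$ and $s_1/N\le(N-2)/(4(N-3))\le7/27$. The middle term in the bracket of (18) is therefore at most $30\cdot9.5\cdot\frac7{27}\cdot\frac1{25}<3$.

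For fixed $N$, the difference $s_2-s$ increases with $nm$. Taking $nm=N^2/4$ gives

$$s_2-s\le\frac N{(N-1)(N-5)}<0.05.$$

Since $s_2>N/4$, this also shows that $s>7$. By (19), the bracket is at most $12.5+15(s-0.49)(s+0.05)<15s^2$. ∎

## Appendix C
## Proof of Theorem 4

Scale so that $v=1$.

### A Stein-Type Inequality

Let $E_i$ denote conditional expectation given all summands, or all draws, except the $i$th.

In scheme (I), the conditional law of $S$ has diameter at most $\ell_i$, and $\sum_i(S-E_iS)=S$.

In scheme (P), the $i$th drawn vector $X_i$ is conditionally uniform on $m+1$ vectors whose sum is $X_i-S$. The conditional law of $S$ has diameter at most $\ell$, and

$$\sum_{i=1}^n(S-E_iS)=\sum_{i=1}^n\Big(X_i+\frac{S-X_i}{m+1}\Big)=\frac N{m+1}\,S.$$

Apply Lemma 2 to each conditional law and sum over $i$. In both schemes this gives

$$E\,R(R-a)_+^5\le5E(R-a)_+^4\qquad(a\ge0).\tag{20}$$

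Gaussian integration by parts shows that equality holds when $R$ is replaced by $|\zeta|$.

### Comparison of Moments

Put $J(a)=E(R-a)_+^6-E(|\zeta|-a)_+^6$. This function is twice continuously differentiable and tends to zero at infinity. By Lemma 4, $J(0)\le0$. Writing $R(R-a)_+^5=(R-a)_+^6+a(R-a)_+^5$, we obtain from (20) that

$$J''(a)+aJ'(a)\ge6J(a).$$

If $J$ were positive somewhere, it would have a positive maximum at some $a>0$. There $J'=0$ and $J''\le0$, a contradiction. This proves (7).

### Comparison of Tails

Put $\mathcal T(t)=\Pr(|\zeta|\ge t)=\bar F(t^2)$, which is log-concave on $[0,\infty)$. For each $t\ge0$, we give a nonnegative, nondecreasing, convex function $f$ on $[0,\infty)$, with $f(t)>0$, such that

$$Ef(R)/f(t)\le c_*\mathcal T(t).\tag{21}$$

Markov's inequality then yields (8). We use the values $\bar F(4)>0.0455$ and $\bar F(6)>0.0143$.

1) For $t\le\sqrt2$, take $f=1$.
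2) For $\sqrt2\le t\le2$, take $f(x)=x^4$. The log-concave function $c_*t^4\mathcal T(t)$ equals 4 at $\sqrt2$ and exceeds $4.6$ at 2. It is therefore at least $4\ge ER^4$ on the interval.
3) For $2\le t\le\sqrt6$, take $f(x)=x^6$. The log-concave function $c_*t^6\mathcal T(t)$ exceeds 18 at both endpoints, and $ER^6\le15$.
4) For $t\ge\sqrt6$, put $b=-\mathcal T'(t)/\mathcal T(t)>t$ and $a=t-6/b\ge0$, and take $f(x)=(x-a)_+^6$. Log-concavity gives $\mathcal T(x)\le\mathcal T(t)e^{-b(x-t)}$ for $x\ge0$. By (7),
$$\frac{Ef(R)}{f(t)}\le\Big(\frac b6\Big)^6\int_a^\infty6(x-a)^5\,\mathcal T(x)\,dx\le6!\Big(\frac e6\Big)^6\mathcal T(t).$$
Finally, $6!(e/6)^6<6.23<c_*$. ∎

## Appendix D
## Proofs of Theorems 1–3

*Proof (Theorem 1):* Condition on $\mathcal Z$ and on the randomization. The model is then fixed, and the samples are split uniformly at random between the windows. If $\hat\Delta=0$, the statistic vanishes and there is nothing to prove.

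Otherwise, center the $N$ features at their average, and let $S$ be their sum over the smaller window. By (2), $\hat D_\lambda=N\|S\|/(nm)$. In scheme (P) with $\ell=\hat\Delta$, this gives $\hat D_\lambda^2/\hat v=R^2$. Now (8) implies (3). ∎

*Proof (Theorem 2):* In case (a), let $S$ be the vector inside the norm in (2), minus its mean. It belongs to scheme (I), with $n$ diameters $\Delta/n$ and $m$ diameters $\Delta/m$. Since $|\hat D_\lambda-D_\lambda|\le\|S\|$, (8) gives (5).

For case (b), let $\Phi(x)$ be the canonical feature of the kernel $e^{-\|x-y\|^2/(2\sigma^2)}$ in its reproducing kernel Hilbert space. Then $\|\Phi(x)-\Phi(y)\|^2\le2$. Define

$$Bf=H_\lambda^{-1/2}(f(c_1),\ldots,f(c_k))^T.$$

We have $\psi=B\Phi$ and $BB^*=H_\lambda^{-1/2}GH_\lambda^{-1/2}$, so $\|B\|^2=\Lambda$. This also proves $\Delta^2\le2\Lambda$.

Define $S$ as before, with $\Phi$ in place of $\psi$. It does not involve the centers or $\lambda$. For every choice of them,

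$$(\hat D_\lambda-D_\lambda)^2\le\|BS\|^2\le\Lambda\|S\|^2.$$

Applying (8), with diameters $\sqrt2/n$ and $\sqrt2/m$, gives (5).

For part 2), we use reverse martingales, as in [21]. Let $S_0=S,S_1,\ldots$ be the vectors for the successive window sizes. Let $\mathcal F_j$ be generated by the two feature sums at stage $j$ and all samples added later. These $\sigma$-fields decrease, and symmetry gives $S_j=E(S_0\mid\mathcal F_j)$. Let $R_j$ be $\|S_j\|$ with the normalization used for $R=R_0$. For $f$ as in (21), the sequence $f(R_j)$ is a reverse submartingale. Doob's inequality gives

$$\Pr\big(\sup_jR_j>t\big)\le Ef(R_0)/f(t)\le c_*\bar F(t^2).$$

For part 3), the event $\hat D_\lambda^2\le T_\mu$ implies $|\hat D_\lambda-D_\lambda|\ge D_\lambda-\sqrt{u_\mu v}$. Apply (8). ∎

*Proof (Theorem 3):* Take $k$ centers with mutual distances at least $L$. Let $p=q$ be the equal mixture of the uniform pdfs on the balls of radius $1/L$ around them. Put $v_0=\frac\Lambda2(1/n+1/m)$. Then $v\le v_0$ in both cases of Theorem 2, and $\hat v\le(1+1/\max(n,m))v_0$.

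As $L\to\infty$, we have $G\to I$ and $H_\lambda^{-1}\to\gamma I$ for some $\gamma>0$, so $\Lambda\to\gamma$. On the $j$th ball, $\varphi$ tends uniformly to the $j$th coordinate vector. Hence $\hat D_\lambda^2/v_0$ converges in distribution to

$$U=\frac{2nm}{n+m}\,\|\hat\pi_p-\hat\pi_q\|^2,$$

where $\hat\pi_p$ and $\hat\pi_q$ are the frequency vectors of $n$ and $m$ independent uniform labels in $\{1,\ldots,k\}$.

For part 1), fix $n,m$ and let $k\to\infty$. With probability tending to one, all labels are distinct, and then $U=2$. So for every $u<2$, the probability in (5) can be made arbitrarily close to one. Any valid constant is thus at least $1/\bar F(u)$, and letting $u\uparrow2$ gives $c_*$. For (3), the same argument applies to $u<2/(1+1/\max(n,m))$, after which we let the window sizes grow.

For part 2), take $k=2$. Then $U=\frac{4nm}{n+m}(\hat\pi_{p,1}-\hat\pi_{q,1})^2$, which converges in distribution to $\chi_1^2$ as $n,m\to\infty$. The factor $1+1/\max(n,m)$ tends to one. Any bound valid for all window sizes is therefore at least $\bar F(u)$. ∎
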